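# Elementary Sets Give a Strict Succinctness Hierarchy of Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gebser, Lee and Lierler showed that loop formulas are needed only for elementary sets. We ask whether these sets can be made smaller, or fewer, by rewriting the program. Call the size of a largest elementary set the *rank* of a program, fix $\ell\ge2$, and consider programs with $n$ atoms and polynomially many rules. If the result may use constraints and double negation but no new atoms, then making a nondisjunctive program of rank $\ell$ tight takes $n^{\Theta(n^{1-1/\ell})}$ rules in the worst case. Lowering the rank of a disjunctive program by one takes $2^{\Theta(n)}$ rules. In contrast, programs whose *loops* have bounded size can be made tight at polynomial cost. A lower bound of $2^{n^{\Omega(1)}}$ for reaching rank $k<\ell$ persists with $n^{1-k/\ell-\varepsilon}$ new atoms in the nondisjunctive case, and with $n^{1-\varepsilon}$ in the disjunctive case. No complexity-theoretic assumption is used.

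## 1 Introduction

Lin and Zhao (2004) characterized stable models by adding one formula for each loop of a program. Much later work has aimed at using fewer formulas. Gebser and Schaub (2005) restricted attention to elementary loops. Gebser, Lee and Lierler (2006; 2011) recast these as elementary sets and extended them to disjunctive programs. Ji et al. (2014) went on to proper loops.

Each refinement selects some loop formulas of the program as it is written. Whether the remaining formulas reflect the stable models themselves, or only the way the rules were phrased, is a separate question. Lifschitz and Razborov (2006) showed that some programs have no short propositional equivalent, assuming $\mathsf{P}\not\subseteq\mathsf{NC}^1/\mathrm{poly}$. Their theorem does not reach programs with small elementary sets, which do have short equivalents. Such programs might have been tight programs in disguise, as programs with small loops are.

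We show that they are not. Every additional atom allowed in elementary sets makes programs exponentially more succinct. The table gives the worst-case costs for fixed $1\le k<\ell$. The given program has $n$ atoms and polynomially many rules. The resulting program has the same stable models and may use constraints and double negation.

| Given program | Resulting program | Number of rules |
|---|---|---|
| loops of size $\le\ell$ | tight | $n^{O(1)}$ |
| nondisjunctive, rank $\le\ell$ | tight | $n^{\Theta(n^{1-1/\ell})}$ |
| nondisjunctive, rank $\le\ell$ | rank $\le k$ | $n^{\Omega(n^{1-k/\ell})}$ |
| nondisjunctive, rank $\le\ell$ | rank $\le k$, no disjunction | $2^{\Omega(n^{1-1/\lceil\ell/k\rceil})}$ |
| disjunctive, rank $\le\ell$ | rank $\le k$ | $2^{\Theta(n)}$ |

Our main theorems are more general. They determine the trade-off between the number and the size of the formulas in any translation of the Lin–Zhao shape, whether or not these are loop formulas. In particular, the $O(n^\ell)$ formulas supplied by elementary sets are, in the worst case, optimal up to a constant factor among all such translations of polynomial size. We also show that the hierarchy stays strict when a limited number of new atoms is allowed.

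Proofs are collected in Section 6. Logarithms are binary. Implicit constants depend only on fixed parameters such as $\ell$.

## 2 Nondisjunctive Programs

### Review of Loop Formulas and Elementary Sets

Since a nondisjunctive program may be rewritten into a disjunctive one, we give the general definitions at once. A *program* is a finite set of rules
$$A\leftarrow B,F,$$
where $A$ and $B$ are sets of atoms and $F$ is a list of expressions $\mathit{not}\ a$ and $\mathit{not}\ \mathit{not}\ a$. A rule is also read as a clause. A program is *single-head* if $|A|\le1$ in all its rules. It is *nondisjunctive* if $|A|=1$ in all its rules and there is no double negation.

A set $X$ of atoms is a *stable model* if it is a minimal model of the reduct, which consists of $A\leftarrow B$ for all rules with $X\models F$. Programs are *equivalent* if they have the same stable models.

The dependency graph has edges from the atoms of $A$ to those of $B$, for each rule. A *loop* is a nonempty set of atoms that induces a strongly connected subgraph; singletons count as loops. A program is *tight* if the graph is acyclic.

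A rule *externally supports* $Y$ w.r.t. $X$ if $A\cap Y\neq\emptyset$, $B\cap Y=\emptyset$, and $X$ satisfies
$$B\wedge F\wedge\textstyle\bigwedge_{a\in A\setminus Y}\neg a .$$
If there is no such rule, $Y$ is *unfounded* w.r.t. $X$. The *loop formula* $\mathit{LF}(Y)$ says that if all atoms of $Y$ are true, then some rule externally supports $Y$. For a program with $m$ rules, it is a formula in disjunctive normal form (a DNF) with at most $m+|Y|$ terms.

A subset $Z$ of $Y$ is *outbound* in $Y$ if some rule satisfies
$$\emptyset\ne A\cap Y\subseteq Z\quad\text{and}\quad\emptyset\neq B\cap Y\subseteq Y\setminus Z .$$
A nonempty set $Y$ of atoms of the program is *elementary* if each of its nonempty proper subsets is outbound in it. Elementary sets are loops.

**Theorem 1** (Lee 2005; Gebser, Lee and Lierler 2006; 2011). *For a model $X$ of a program $\Pi$ that consists of atoms of $\Pi$, the following are equivalent:*

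*(a) $X$ is stable;*

*(b) $X\models\mathit{LF}(Y)$ for all nonempty sets $Y$ of atoms of $\Pi$;*

*(c) $X\models\mathit{LF}(Y)$ for all elementary sets $Y$.*

### Rank and Descriptions

The *rank* of a program is the largest cardinality of its elementary sets. Tight programs have rank 1. The program
$$p_1\leftarrow q_1,q_2\qquad p_2\leftarrow q_1,q_2\qquad q_1\leftarrow p_1,p_2\qquad q_2\leftarrow p_1,p_2$$
has a loop of four atoms, but its rank is 2. Its non-singleton elementary sets are the four pairs $\{p_i,q_j\}$.

Bounding the size of loops does not give a hierarchy.

**Proposition 1.** *For fixed $\ell$, every program whose loops have at most $\ell$ atoms is equivalent to a tight single-head program of polynomial size.*

For $M,S\ge1$, an *$(M,S)$-formula* is a conjunction of at most $S$ clauses and at most $M$ DNFs, each with at most $S$ terms. An *$(M,S)$-description* of $\Pi$ is such a formula, over the atoms of $\Pi$, whose models are the stable models of $\Pi$.

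Let $\Pi$ have $n$ atoms. By Theorem 1, an equivalent program with $S$ rules and $M$ elementary sets yields an $(M,S+n)$-description of $\Pi$. An equivalent program with $S$ rules and rank at most $k$ yields an $(n^k,S+n)$-description. Here atoms foreign to $\Pi$ are replaced by false, and atoms that occur only in $\Pi$ are made false by unit clauses.

### Lowering the Rank: Nondisjunctive Case

**Theorem 2.** *Fix $\ell\ge2$.*

*(a) Let $\Pi$ be a single-head program of rank at most $\ell$, with $n$ atoms and $m$ rules. For every $M$, it has an $(M,S)$-description with $S\le(m+1)^{O(1+n/M^{1/\ell})}$. It is also equivalent to a tight single-head program with $(m+n)^{O(n^{1-1/\ell})}$ rules.*

*(b) There are constants $c,C>0$ and, for infinitely many $n$, a nondisjunctive program of rank at most $\ell$, with $n$ atoms and at most $n^C$ rules, all of whose $(M,S)$-descriptions satisfy*
$$\log S\ \ge\ c\cdot\min\Big\{n,\ \frac{n\log n}{M^{1/\ell}}\Big\}-C\log n .$$
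*In particular, every equivalent program of rank $k<\ell$, disjunctive or not, has $n^{\Omega(n^{1-k/\ell})}$ rules.*

Since $2^n$ clauses always suffice, the bounds on $\log S$ match for every $M$ when $m$ is polynomial, up to a constant factor and an additive $O(\log n)$. Taking $S$ polynomial in (b) gives the following.

**Corollary 1.** *Fix $d$. For the programs of Theorem 2(b), every $(M,n^d)$-description has $M=\Omega(n^\ell)$, and every equivalent program with at most $n^d$ rules has $\Omega(n^\ell)$ elementary sets.*

These programs are obtained by the probabilistic method. An explicit family also separates all ranks, and its gap never falls below $2^{\Omega(\sqrt n)}$ if the rewriting may not introduce disjunction.

The program $\Pi_{\ell,t}$ has *layers* $L_1,\dots,L_\ell$, where $L_j=\{a_{j,1},\dots,a_{j,t}\}$. Its *inputs* are $u_1,\dots,u_t,v_1,\dots,v_t$ and two atoms $x_a,x'_a$ for each layer atom $a$. Each input $p$ has a *twin* $\bar p$. For all inputs $p$, layer atoms $a$ and $h\le t$, the program contains
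$$p\leftarrow\mathit{not}\ \bar p\qquad\bar p\leftarrow\mathit{not}\ p\qquad a\leftarrow\mathit{not}\ a\qquad a\leftarrow u_h,v_h. \tag{1}$$
For all $a\in L_j$, with $L_{\ell+1}=L_1$, it contains
$$a\leftarrow x_a,x'_a\qquad a\leftarrow\bar x_a,\bar x'_a\qquad a\leftarrow L_{j+1}. \tag{2}$$

**Theorem 3.** *Fix $1\le k<\ell$. The nondisjunctive program $\Pi_{\ell,t}$ has $n=\Theta(t)$ atoms, $O(n^2)$ rules and rank at most $\ell$. Every equivalent single-head program of rank at most $k$ has $2^{\Omega(n^{1-1/\lceil\ell/k\rceil})}$ rules.*

## 3 Disjunctive Programs

### From Descriptions to Programs

With disjunction, each set of $k$ true atoms can carry a DNF of its own. The construction is a form of saturation (Eiter and Gottlob 1995).

**Proposition 2.** *Fix $k\ge1$. Let $\Phi$ be an $(M,S)$-formula over $V$, and let $U$ be a set of $t$ further atoms with $\binom tk\ge M$. There is a program of rank at most $k$, with $O(|V|+t^kS)$ rules, whose stable models are the sets $X\cup U$ with $X\subseteq V$ and $X\models\Phi$.*

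Suppose that a rewriting may add $n$ atoms that are true in all its stable models. Then Proposition 2 and Theorem 2(a) attain the bound $n^{O(n^{1-k/\ell})}$ for every $k<\ell$ and every polynomial-size nondisjunctive program of rank $\ell$. The lower bound of Theorem 2(b) still applies, with $M=(2n)^k$.

### Lowering the Rank: Disjunctive Case

Theorem 2(a) saves formulas because one derivation of a set of atoms supports all its nonempty subsets. For disjunctive programs, one can in general do no better than multiplying loop formulas out.

**Theorem 4.** *Fix $\ell\ge2$.*

*(a) For every $M$, a program of rank at most $\ell$ with $n$ atoms and $m$ rules has an $(M,(m+\ell)^{\lceil n^\ell/M\rceil})$-description. It is equivalent to a tight program with at most $n+2^n$ rules.*

*(b) There are constants $c,C>0$ and, for infinitely many $n$, a program of rank at most $\ell$, with $n$ atoms and at most $n^C$ rules, all of whose $(M,S)$-descriptions satisfy*
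$$\log S\ \ge\ c\cdot\min\Big\{n,\ \frac{n^\ell\log n}{M}\Big\}-C\log n .$$
*In particular, every equivalent program of rank less than $\ell$ has $2^{\Omega(n)}$ rules.*

### Lowering the Rank with New Atoms

A program $\Gamma$ *represents $\Pi$ with $q$ new atoms* if at most $q$ of its atoms do not occur in $\Pi$, and deleting these from its stable models gives exactly the stable models of $\Pi$. The correspondence need not be one-to-one.

With polynomially many new atoms, any fixed rank can be lowered to 1 by converting a description to clauses. A smaller supply is not enough.

**Theorem 5.** *Fix $1\le k<\ell$. Let $\beta=1-k/\ell$ in the nondisjunctive case and $\beta=1$ in the disjunctive case, and fix $0<\varepsilon<\beta$. For infinitely many $n$, there is a program $\Pi$ of the respective kind, of rank at most $\ell$, with $n$ atoms and $n^{O(1)}$ rules, such that every program of rank at most $k$ representing $\Pi$ with $n^{\beta-\varepsilon}$ new atoms has at least $2^{n^{\varepsilon/5}}$ rules.*

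## 4 Comparison

Gebser and Schaub (2005), Gebser, Lee and Lierler (2006; 2011) and Ji et al. (2014) identify loop formulas that can be dropped from a given program. Our lower bounds cover every such selection, applied to every equivalent program.

Lifschitz and Razborov (2006) allow arbitrary propositional formulas as the result of a translation. Their bound is conditional and needs unbounded rank. Ours concern descriptions and programs, are unconditional, and separate every two fixed ranks. Shen and Zhao (2014) apply constant-depth circuit bounds to completion in order to compare programs with formulas. We do not use their results.

The size of the largest loop serves as a measure of recursion in the translations and algorithms of Janhunen (2006) and of Fandinno and Hecher (2020). Proposition 1 and Theorem 2 show that, for succinctness, it behaves quite differently from the rank.

Descriptions are circuits of depth three, and several of our tools come from circuit complexity:

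- The branching argument in Lemmas 2 and 3 follows the top-down method of Håstad, Jukna and Pudlák (1995).
- Applying one table to nearly disjoint blocks of variables goes back to Nisan and Wigderson (1994).
- Lemma 7 is derived from a theorem of Tal (2017).

Recent depth-three lower bounds (OpenAI 2026; Li and Zhong 2026) also improve classical exponents by counting narrow formulas, as we do in Lemma 4. They concern functions that have no small depth-three circuits. Our functions do have small ones, and the task is to find the exact polynomial number of DNFs that such circuits need.

## 5 Conclusion

Loops of bounded size can be rewritten away at polynomial cost, but elementary sets of bounded size cannot. For each fixed rank, we have determined the worst-case price of using fewer formulas than elementary sets provide, and the price of making a program tight.

For nondisjunctive programs and $2\le k<\ell$, the exact cost of reaching rank $k$ without any added atoms remains open. So do the optimal trade-off with new atoms and the case of ranks that grow with $n$.

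## 6 Proofs

### Upper Bounds

Within the constructions of this subsection, a term is placed in a rule body by writing $\mathit{not}\ a$ for $\neg a$ and $\mathit{not}\ \mathit{not}\ a$ for $a$. A clause is expressed by a constraint (a rule with $A=\emptyset$) whose body is its negation.

Suppose that we have a set of clauses and a DNF $\Delta_a$ for each atom $a$. Take the constraints for the clauses, and the rules
$$a\leftarrow\mathit{not}\ \mathit{not}\ a,\ \tau\qquad(\tau\text{ a term of }\Delta_a). \tag{3}$$
This program is tight and single-head. A set $X$ is stable for it iff $X$ satisfies the clauses and $X\models\Delta_a$ for all $a\in X$.

**Proof of Proposition 1.** Strongly connected components are loops, so an atom $a$ lies in at most $2^{\ell-1}$ loops. Let $\Delta_a$ be the conjunction of their loop formulas, multiplied out. If there are $m$ rules, $\Delta_a$ has at most $(m+\ell)^{2^{\ell-1}}$ terms. Apply (3), with the given rules as clauses. The result is equivalent by Theorem 1. ∎

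**Proof of Proposition 2.** Assign the DNFs of $\Phi$ to distinct $k$-subsets $Y$ of $U$, and assign $\top$ to the remaining $k$-subsets. Call the assigned formula $\Delta_Y$. Take the constraints for the clauses of $\Phi$, together with
$$p\leftarrow\mathit{not}\ \mathit{not}\ p\quad(p\in V),\qquad\leftarrow\mathit{not}\ a\quad(a\in U),$$
$$Z\leftarrow U\setminus Z\quad(Z\subseteq U,\ 0<|Z|<k),\qquad Y\leftarrow\tau\quad(\tau\text{ a term of }\Delta_Y).$$

The models are the sets $X\cup U$ that satisfy the clauses. Any subset of such a model that meets $V$ is externally supported. So is any nonempty subset of $U$ with fewer than $k$ atoms. A larger subset of $U$ is externally supported iff it contains some $Y$ with $X\models\Delta_Y$. Hence the model is stable iff all $\Delta_Y$ hold.

No singleton from $V$ is outbound in a larger set, so non-singleton elementary sets lie in $U$. Every nonempty positive body meets every $k$-subset of $U$, so no $k$-subset is outbound. Thus the rank is at most $k$. ∎

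**Proof of Theorem 4(a).** Divide the at most $n^\ell$ loop formulas evenly into $M$ groups and multiply out each group. For the tight program, use (3) with $\Delta_a=\top$ and one clause excluding each non-stable set. ∎

Let $X$ be a stable model of a single-head program. Computing the least model of the reduct orders the atoms of $X$. It gives each $a\in X$ a *deriving rule* with head $a$, whose body is true in $X$ and whose positive body consists of earlier atoms.

**Proof of Theorem 2(a).** A *selection* for a set $U$ chooses, for each $a\in U$, a rule with head $a$. We require that, in some ordering of $U$, each chosen positive body meets $U$ only in atoms earlier than its head. Let $\mathit{Der}(U)$ be the disjunction, over all selections, of the conjunction of the chosen bodies. Then:

- If $X$ is stable and $U\subseteq X$, then $X\models\mathit{Der}(U)$, by the deriving rules.
- If $X\models\mathit{Der}(U)$, then every nonempty $Y\subseteq U$ is externally supported, by the rule chosen for its earliest atom.

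*Descriptions.* Partition the atoms into $K=\lfloor M^{1/\ell}\rfloor$ groups of size at most $\lceil n/K\rceil$. For each $\ell$-tuple of groups, with union $G$, take
$$\bigvee_{U\subseteq G}\Big(\bigwedge_{a\in U}a\wedge\bigwedge_{a\in G\setminus U}\neg a\wedge\mathit{Der}(U)\Big).$$
This expands to a DNF with at most $(m+1)^{|G|}$ terms. Every elementary set lies in some $G$. By Theorem 1, these DNFs and the rules of $\Pi$ form a description.

*Tight programs.* In (3), only true atoms impose their DNFs, so we must distribute the checks among whichever atoms are true. Use $K=\lceil n^{1/\ell}\rceil$ linearly ordered groups of size at most $g=\lceil n/K\rceil$. Number the $J=K^{\ell-1}$ tuples of $\ell-1$ groups consecutively.

Suppose that $a$ is the $i$-th of the $s$ atoms of $X$ in its group. Assign to $a$ the tuples whose number is congruent to $i$ modulo $s$. Let $U(X,a)$ consist of those $s$ atoms and the first $s$ atoms of $X$ in each group of an assigned tuple, or all of them if there are fewer. Then
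$$|U(X,a)|\le s+(\ell-1)s\lceil J/s\rceil\le\ell g+(\ell-1)J=:u=O(n^{1-1/\ell}).$$

Every nonempty $Y\subseteq X$ with $|Y|\le\ell$ lies in some $U(X,a)$. Indeed, among the groups meeting $Y$, choose one with the most atoms of $X$. One of its true atoms is assigned a tuple listing all the other groups that meet $Y$.

For given $a$ and $U$, the condition "$a\in X$ and $U(X,a)=U$", if satisfiable, is a single term. The part of $U$ in the group of $a$ determines $s$, $i$ and the assigned tuples. The term says that:

- the atoms of $U$ are true;
- the other atoms in the group of $a$ are false;
- in each group of an assigned tuple, the atoms outside $U$ are false up to the $s$-th atom of $U$, or throughout the group if $U$ has fewer than $s$ atoms there.

Let $\Delta_a$ be the disjunction, over $U$, of this term conjoined with $\mathit{Der}(U)$. It has at most $(m+1)^u$ terms. Apply (3), with the rules of $\Pi$ as clauses. The two properties of $\mathit{Der}$ and Theorem 1 show that the result is equivalent to $\Pi$. ∎

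### Inputs and Guards

Each of our hard programs has inputs, which determine its stable models. All other atoms are either twins of inputs or true in every stable model. We identify an assignment to the inputs with the corresponding set of atoms. After substitution, a description becomes an $(M,S)$-formula over the inputs. A formula over the inputs is *sound* if all its satisfying assignments are stable.

The inputs $u_1,\dots,u_t,v_1,\dots,v_t$ form the *guard*. An assignment is stable whenever some $u_h\wedge v_h$ holds. A *closed guard* is drawn by choosing the $u_h$ uniformly and setting $v_h=\neg u_h$. It is *opened* by choosing $h$ uniformly and making both $u_h$ and $v_h$ true. The guard prevents the clauses of a description from doing much of its work.

**Lemma 1.** *Let the other inputs be drawn from any distribution, independently of the guard. Suppose that a set of at most $2^{t/2}/8$ clauses holds with probability at least $15/16$ when the guard is opened. Then it holds with probability at least $3/4$ when the guard is closed.*

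**Proof.** Call a clause long if it contains $u_h$ or $v_h$ for at least $t/2$ indices $h$. With the guard closed, some long clause is false with probability at most $1/8$. Any other false clause stays false after opening with probability at least $1/2$. So the probability that some such clause is false before opening is at most $1/8$. ∎

### The Explicit Programs

In $\Pi_{\ell,t}$, inputs and twins head no rule with a positive body, so they lie in no elementary set other than a singleton. If $Y$ contains distinct atoms $b,b'$ of one layer, then $Y\setminus\{b\}$ is not outbound, because every positive body containing $b$ also contains $b'$. Hence the rank is at most $\ell$.

Given values of the $x_a$ and a closed guard, let $X(E)$ be the assignment in which $x'_a\ne x_a$ exactly for the layer atoms $a\in E$. By (2), $X(E)$ is stable iff $E$ misses some layer.

A *transversal* is a set with one atom from each layer. An expression *mentions* $a$ if it contains $x_a$, $x'_a$ or one of their twins. For fixed $E$ and uniform $x$, a term mentioning more than $W$ layer atoms is true in $X(E)$ with probability at most $2^{-W}$.

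**Lemma 2.** *For each element $c$ of a finite set $\mathcal C$ and each set $E'$ of layer atoms, let $N(c,E')$ be a set of at most $W$ layer atoms. Consider the transversals that can be listed as $b_1,\dots,b_\ell$ so that, for some single $c$,*
$$b_i\in N(c,\{b_1,\dots,b_{i-1}\})$$
*holds for at least $d$ indices $i$. They form at most a fraction $|\mathcal C|(2\ell)^\ell(W/t)^d$ of all transversals.*

**Proof.** Choose $c$, then $d$ indices, and then the $b_i$ in order. There are at most $|\mathcal C|2^\ell W^d(\ell t)^{\ell-d}$ choices, and there are $t^\ell$ transversals. ∎

**Proof of Theorem 3.** Let $\Gamma$ be an equivalent single-head program with $S$ rules and rank at most $k$. We may assume $S\le2^{t/2}/8$. Put $W=\lceil\log S\rceil+\ell+2$. Draw $x$, a closed guard and a transversal $E$ uniformly. Each of the following holds with probability at least $3/4$:

- $X(E)$ is a model of $\Gamma$, by Lemma 1.
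- No $X(E')$ with $E'\subseteq E$ satisfies a body of $\Gamma$ that mentions more than $W$ layer atoms, by a union bound.

Fix $x$ and the guard so that both hold for at least half of the transversals.

For each stable $X(E')$, fix deriving rules in $\Gamma$. If $c\in X(E')$, let $N(c,E')$ be the set mentioned by the body of the deriving rule of $c$. If $c\notin X(E')$, let it be the set mentioned by $c$ itself. Use $\emptyset$ when this is undefined or has more than $W$ elements.

Take one of the transversals $E$ above. Since $X(E)$ is a non-stable model of $\Gamma$, it contains a nonempty unfounded set $Z$ with $|Z|\le k$. We claim that for each $E'\subsetneq E$ there is $c\in Z$ such that $N(c,E')$ meets $E\setminus E'$.

If $Z\not\subseteq X(E')$, any $c\in Z\setminus X(E')$ will do. Otherwise let $c$ be the atom of $Z$ derived first in $X(E')$. The positive body of its deriving rule avoids $Z$. As $Z$ is unfounded, the body is false in $X(E)$. It is true in $X(E')$, so it mentions an atom of $E\setminus E'$. This proves the claim.

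Applying the claim $\ell$ times, starting from $\emptyset$, lists $E$. Some $c\in Z$ is used at least $d=\lceil\ell/k\rceil$ times. Lemma 2 gives $1/2\le n(2\ell)^\ell(W/t)^d$, so $W=\Omega(n^{1-1/d})$. ∎

For Theorem 5 we need a variant that tolerates the loss of some stable models. Define a distribution $\nu$ on stable assignments as follows. Draw $x$, a closed guard, a transversal $E$ and a subset $E'\subseteq E$ uniformly. Take $X(E')$, and open the guard if $E'=E$.

**Lemma 3.** *If a sound $(M,S)$-formula $\Phi$ for $\Pi_{\ell,t}$ has $\nu(\Phi)\ge1-2^{-\ell-4}$, then $\log(MS)\ge\Omega(t/M^{1/\ell})-O(1)$.*

**Proof.** Assume $S\le2^{t/2}/8$, and put $W=\lceil\log(MS)\rceil+\ell+3$. Over $x$, the closed guard and $E$, the following fail with probabilities at most $1/4$, $1/16$ and $1/8$ respectively:

- $X(E)$ satisfies the clauses of $\Phi$ (Lemma 1).
- Every $X(E')$ with $E'\subsetneq E$ satisfies $\Phi$.
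- No such $X(E')$ satisfies a term of $\Phi$ that mentions more than $W$ layer atoms.

Fix $x$ and the guard so that all three hold for at least half of the transversals. For a DNF $\Delta$ of $\Phi$, let $N(\Delta,E')$ be the set mentioned by its first term true in $X(E')$, with the same convention about $\emptyset$.

For each of these transversals, soundness implies that $X(E)$ falsifies some $\Delta$. Then $N(\Delta,E')$ meets $E\setminus E'$ for every $E'\subsetneq E$. Lemma 2 with $d=\ell$ gives $1/2\le M(2\ell W/t)^\ell$. ∎

### Blocks and a Table

To obtain optimal exponents, we let many conditions share the same inputs. Let $V_1,\dots,V_\ell$ be disjoint sets of $t$ variables, and consider a set of *nodes*, each with a level in $\{1,\dots,\ell\}$.

A node $e$ of level $j$ will have a *block* $\Lambda_e$, which is a list of $D$ distinct variables from $V_j$. A set of variables, or a term, is *heavy* on $e$ if it contains more than $D/8$ variables of $\Lambda_e$. Otherwise it is *light* on $e$. Put $\kappa=1/(9\ell\,2^{32})$.

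**Lemma 4.** *Let $D$ be a positive multiple of 16, let $\eta=2^{-D/16}$ and $t\ge2^{20}D$, and let there be at most $1/\eta$ nodes. There are blocks, and a list $P$ of $2^{7D/8}$ strings from $\{0,1\}^D$, such that:*

*(i) any set of $w\le\kappa t$ variables is heavy on at most $16w/D$ nodes;*

*(ii) blocks of distinct nodes share at most $D/16$ variables;*

*(iii) for any conjunction of at most $1/\eta$ DNFs in $D$ variables, whose terms have at most $D/8$ literals, the probabilities of being true on a uniform string and on a uniform entry of $P$ differ by at most $\eta$.*

**Proof.** Choose all blocks and entries independently and uniformly.

A fixed set of $w\ge1$ variables is heavy on a given node with probability at most $2^D(w/t)^{D/8}$. Put $r=\lceil16w/D\rceil$. There are at most $2^{Dr}$ sets of $r$ nodes. So some set of $w\le\kappa t$ variables is heavy on $r$ nodes with probability at most
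$$(3\ell t/w)^w(2^{16}w/t)^{Dr/8}\le(3\ell\,2^{32}w/t)^w\le3^{-w}.$$
Thus (i) fails with probability at most $1/2$. Property (ii) fails with probability at most $2^{D/8}\,2^D(D/t)^{D/16}\le1/4$. Hence suitable blocks exist.

There are at most $\sum_{i\le D/8}\binom Di2^i\le2^{11D/16}$ terms as in (iii), and hence at most $2^{2^{3D/4}}$ conjunctions. By Hoeffding's inequality, each violates (iii) with probability at most $2\exp(-2\cdot2^{3D/4})$. A union bound shows that $P$ exists. ∎

An assignment *marks* $e$ if its value on $\Lambda_e$ occurs in $P$. To *plant* $e$ is to overwrite $\Lambda_e$ with a uniform entry of $P$.

### Proof of Theorem 2(b)

Let $t$ be large. The nodes of level $j$ are the sequences $(i_1,\dots,i_j)\in\{1,\dots,t\}^j$. They form a tree, in which a *path* $e_1,\dots,e_\ell$ consists of the nonempty prefixes of a node of level $\ell$. Apply Lemma 4 with $D=48\ell\lceil\log t\rceil$, so that $\eta\le t^{-3\ell}$.

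**The program.** The layers are as before. The inputs are the guard and the variables in $V_1,\dots,V_\ell$, so there are $n=\Theta(t)$ atoms. Take the rules (1). For $j<\ell$ and $i\le t$, add
$$a_{j+1,i}\leftarrow L_j, \tag{4}$$
$$a_{j,i}\leftarrow L_j\setminus\{a_{j,i}\},\ L_{j+1}. \tag{5}$$
For each node $e=(i_1,\dots,i_j)$ and each string $\sigma\in\{0,1\}^D$ not in $P$, add
$$a_{j,i_j}\leftarrow\ \bigcup_{s<j}\big(L_s\setminus\{a_{s,i_s}\}\big),\ [\Lambda_e=\sigma]. \tag{6}$$
Here $[\Lambda_e=\sigma]$ is the list of inputs and twins that expresses this equation. The program is nondisjunctive and has $t^{O(\ell)}$ rules.

**Its rank.** A non-singleton elementary set $Y$ consists of layer atoms. If it has at most one in each layer, then $|Y|\le\ell$. So suppose that $|Y\cap L_j|\ge2$.

Let $Z=Y\cap(L_1\cup\dots\cup L_j)$. A rule with head in $Z$ and a positive body atom beyond layer $j$ is a rule (5) with head in $L_j$. Its body meets $Z$. Thus $Z$ is not outbound, and so $Z=Y$. In particular, only the last layer met by $Y$ can contain more than one of its atoms.

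Take $b\in Y\cap L_j$. Since $Y\setminus\{b\}$ is outbound, some rule with head in $Y$ has $B\cap Y=\{b\}$. This must be a rule (5) with head in $L_j$, since a rule (5) with head in $L_{j-1}$ has all of $L_j$ in its body. It follows that $j<\ell$ and $|Y\cap L_j|=2$. Hence $|Y|\le j+1\le\ell$.

**Its stable models.** Fix a closed guard and a path with $e_\ell=(i_1,\dots,i_\ell)$.

*If the marked nodes are exactly $e_1,\dots,e_j$ for some $0\le j<\ell$, the assignment is stable.* The rules (6) derive $L_s\setminus\{a_{s,i_s}\}$ for $s=1,\dots,j$, and then all of $L_{j+1}$. The rules (4) derive the later layers. The rules (5) then derive $a_{j,i_j},\dots,a_{1,i_1}$.

*If $e_1,\dots,e_\ell$ are all marked, the assignment is not stable.* The set $\{a_{1,i_1},\dots,a_{\ell,i_\ell}\}$ meets the bodies of all rules (4) and (5). A rule (6) with head in this set and body avoiding it belongs to a node of the path, so its body is false. The bodies of the last two rules in (1) are false as well. Thus the set is unfounded.

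**The distributions.** For $0\le j\le\ell$, let $\mu_j$ draw a uniform path and a uniform assignment to $V_1\cup\dots\cup V_\ell$, and then plant $e_1,\dots,e_j$. Call the resulting assignment $y$.

By Lemma 4(ii), the block of a node that is not planted has at least $15D/16$ variables outside the planted blocks. The node is therefore marked with probability at most $2^{7D/8}2^{-15D/16}=\eta$. So for $j<\ell$, the assignment is stable with probability at least $1-\ell t^\ell\eta$. Under $\mu_\ell$, with a closed guard, it is never stable.

The next lemma is the main step. It limits how much of $\mu_\ell$ a single DNF can exclude.

**Lemma 5.** *Let $D\le W\le\kappa t$ and $p=16W/(Dt)$. Let $\Delta$ be a DNF over $V_1\cup\dots\cup V_\ell$ whose terms have at most $W$ literals. Suppose that $\Delta$ is false with probability at most $t^{-\ell}$ under each of $\mu_0,\dots,\mu_{\ell-1}$. Then it is false with probability at most $(4\ell p)^\ell$ under $\mu_\ell$.*

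**Proof.** We may assume $p\le1$. Put $\delta=t^{-\ell}$. Since $p\ge1/t$, we have $\eta\le\delta\le p^\ell$. By Lemma 4(i), each term is heavy on at most $pt$ nodes.

For $0\le j\le r\le\ell$, let $Q(j,r)$ be the event that $y$ satisfies a term of $\Delta$ that is light on all of $e_{j+1},\dots,e_r$. Thus $Q(j,j)$ says that $\Delta$ is true. The event shrinks when $r$ increases or $j$ decreases. For $j<r$, put
$$R(j,r)=Q(j,r-1)\wedge\neg Q(j,r).$$

*Step 1. Let $j<r$ and $j\le s\le r$. Fix any $y$ and the first $s$ nodes of the path, and extend the path uniformly. Then $R(j,r)$ has probability at most $p^{r-s}$.*

We use downward induction on $s$. The case $s=r$ is trivial, so let $s<r$. If $Q(j,s)$ fails, then $R(j,r)$ is impossible. Otherwise fix a term witnessing $Q(j,s)$. For $R(j,r)$ to hold, the path must visit a node on which this term is heavy, at some level $s'$ with $s<s'\le r$. By induction, each such node contributes probability at most
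$$t^{-(s'-s)}p^{r-s'}\le t^{-1}p^{r-s-1}.$$
There are at most $pt$ such nodes, which proves Step 1.

*Step 2. For $1\le j\le s\le\ell$, the probabilities of $Q(j-1,s)$ under $\mu_j$ and $\mu_{j-1}$ differ by at most $\eta$.*

The path and the variables outside $\Lambda_{e_j}$ have the same joint distribution under $\mu_j$ and $\mu_{j-1}$. Fix them. The event involves only terms light on $e_j$, so it becomes a DNF on $\Lambda_{e_j}$ with at most $D/8$ literals per term. Lemma 4(iii) applies.

*Step 3. For $j<r$, the number $f(j,r)=\mu_j(R(j,r))$ is at most $(4\ell)^jp^r$.*

For $j=0$ this follows from Step 1. Let $j\ge1$. If $R(j,r)$ holds, then $Q(j-1,r)$ fails. For $j\le s\le r$, let $G_s$ be the event that $s$ is the least index in $\{j,\dots,r\}$ for which $Q(j-1,s)$ fails.

The event $G_s$ depends only on $y$ and $e_s$. Given these, the rest of the path is uniform under $\mu_j$. So Step 1 yields
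$$f(j,r)\le\sum_{s=j}^r p^{r-s}\mu_j(G_s).$$

If $s>j$, then $G_s=R(j-1,s)$ is the difference of two nested events covered by Step 2. Hence $\mu_j(G_s)\le f(j-1,s)+2\eta$.

If $s=j$, then $G_s=\neg Q(j-1,j)$. This event implies that $R(j-1,j)$ holds or $\Delta$ is false. Step 2 and the hypothesis on $\Delta$ give
$$\mu_j(\neg Q(j-1,j))\le f(j-1,j)+\delta+\eta. \tag{7}$$

In both cases, induction on $j$ gives $\mu_j(G_s)\le4(4\ell)^{j-1}p^s$. The sum has at most $\ell$ terms, which proves Step 3.

Finally, the derivation of (7) is also valid for $j=\ell$. If $\Delta$ is false, then $Q(\ell-1,\ell)$ fails. Under $\mu_\ell$ this has probability at most $(4\ell)^{\ell-1}p^\ell+2\delta\le(4\ell p)^\ell$. ∎

**Completing the proof.** Consider an $(M,S)$-description, and put $W=\lceil\log S\rceil+(\ell+1)D$. If $S>2^{t/2}/8$ or $W>\kappa t$, then $\log S=\Omega(n)$ and we are done.

Otherwise, by Lemma 1, we can fix a closed guard for which the clauses hold with probability at least $3/4$ under $\mu_\ell$. Whenever they hold, one of the $M$ DNFs is false.

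Substitute this guard, and delete all terms with more than $W$ literals. Under any $\mu_j$, at most $\ell D$ variables are planted. So, for each DNF, some deleted term is true with probability at most $S2^{-(W-\ell D)}\le\eta$. For $j<\ell$, each resulting DNF is therefore false with probability at most $(\ell t^\ell+1)\eta\le t^{-\ell}$.

Lemma 5 now gives
$$M\Big(\frac{64\ell W}{Dt}\Big)^{\ell}\ge\frac34 .$$
Hence $W=\Omega(n\log n/M^{1/\ell})$. Since $W=\log S+O(\log n)$, this is the required inequality. For an equivalent program of rank $k$, take $M=n^k$. ∎

### Proof of Theorem 4(b)

Apply Lemma 4 with $D\ge48$ and $b\le1/\eta$ nodes, all of level 1. Let
$$\Psi=\bigwedge_e\Big(\bigvee_{h\le t}(u_h\wedge v_h)\ \vee\ \text{“$e$ is not marked”}\Big).$$
This is a $(b,t+2^D)$-formula. Let $\nu'$ be the equal mixture of two distributions on its models:

- a uniform assignment to $V_1$, conditioned on marking no node, with a closed guard;
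- a uniform assignment in which a uniform node is planted, with an opened guard.

**Lemma 6.** *Let $\Phi$ be an $(M,S)$-formula that entails $\Psi$, with $M\le b$ and $\nu'(\Phi)\ge31/32$. Then $\log(MS)\ge\Omega(\min\{t,bD/M\})-O(1)$.*

**Proof.** Put $W=\lceil\log(MS)\rceil+4$. It suffices to derive a contradiction from
$$S\le2^{t/2}/8,\qquad W\le\kappa t,\qquad 16MW/D\le b/8 .$$

Draw a uniform assignment, a closed guard and a uniform node $e$. Some node is marked with probability at most $b\eta^2\le\eta$. Hence $\Phi$ holds with probability at least $15/16-\eta$. A term with more than $W$ variables from $V_1$ is true with total probability at most $1/16$.

When $\Phi$ holds and no such term is true, choose a true term in each DNF, independently of $e$. By Lemma 4(i), these terms together are heavy on at most $b/8$ nodes. So, with probability at least $3/4-\eta$, every DNF has a true term that is light on $e$.

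Fix $e$, the guard and the variables outside $\Lambda_e$. The last event becomes a conjunction covered by Lemma 4(iii). It therefore has probability at least $3/4-2\eta\ge1/2$ when $e$ is planted. In that experiment the clauses hold with probability at least $3/4$, by Lemma 1.

Thus some assignment with a marked node and a closed guard satisfies $\Phi$. It falsifies $\Psi$, a contradiction. ∎

For large $t$, take $b=\binom t\ell$ and $D=48\ell\lceil\log t\rceil$. Proposition 2 turns $\Psi$ into a program of rank at most $\ell$, with $n=4t$ atoms and $n^{O(1)}$ rules. For $M\le b$, the inequality of the theorem follows from Lemma 6. For $M>b$, it is trivial once $C$ is large enough. Taking $M=n^{\ell-1}$ gives the last assertion. ∎

### Proof of Theorem 5

We use the following theorem of Tal (2017). If $g:\{0,1\}^r\to\{0,1\}$ is computed by an AND/OR circuit of depth three and size at most $s\ge2$, then its Fourier coefficients satisfy
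$$\sum_{|I|\ge K}\hat g(I)^2\le2\cdot2^{-K/O(\log^2s)}\qquad\text{for all }K\ge1 .$$

**Lemma 7.** *Let $\mu$ be a distribution on assignments to a set of variables. Let $\Phi$ be a formula of depth three and size at most $s\ge2$, over $r\ge2$ disjoint copies of these variables, with $\mu^r(\Phi)\ge2^{-q}$. Then all copies but one can be fixed to assignments in the support of $\mu$, so that the remaining formula has $\mu$-probability at least*
$$1-O\big((q+\log r)\log^2 s\,/\,r\big).$$

**Proof.** Draw two independent samples from $\mu$ for each copy. For $z\in\{0,1\}^r$, let $g(z)$ be the value of $\Phi$ when $z_i$ selects the sample in copy $i$. Every variable becomes a constant or a literal, so Tal's theorem applies to $g$.

Choose $K=O((q+\log r)\log^2s)$ so that the Fourier tail is at most $2^{-q}/r$. Write $z^i$ for $z$ with bit $i$ flipped. By Parseval's identity,
$$\sum_i\Pr_z[g(z)=1,\ g(z^i)=0]=2\sum_I|I|\,\hat g(I)^2\le2K\,\mathrm E[g]+2\cdot2^{-q}.$$

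Let $\lambda_i$ be the probability of $\Phi$ given all copies except the $i$-th, and let $\alpha=\mu^r(\Phi)=\mathrm E[\lambda_i]$. Averaging over the samples gives
$$\sum_i\mathrm E[\lambda_i(1-\lambda_i)]\le2(K+1)\alpha .$$
So for some $i$, and some values of the other copies in the support, we have $1-\lambda_i\le2(K+1)/r$. ∎

Put $\gamma=\beta-\varepsilon/4$. For large $t$, let $r=\lceil t^{\gamma/(1-\gamma)}\rceil$ and $N=rt$.

- In the nondisjunctive case, let $\Pi$ be the union of $r$ disjoint copies of $\Pi_{\ell,t}$, and let $\mu=\nu$.
- In the disjunctive case, build $\Psi$ with $b=\lfloor\binom N\ell/r\rfloor$ and $D=48\ell\lceil\log N\rceil$, and let $\mu=\nu'$. Obtain $\Pi$ by applying Proposition 2, with rank $\ell$ and $|U|=N$, to the conjunction of $r$ disjoint copies of $\Psi$.

In both cases $\Pi$ has rank at most $\ell$, $n=\Theta(N)$ atoms and $n^{O(1)}$ rules. Moreover, $r=\Theta(n^\gamma)$ and $t=\Theta(n^{1-\gamma})$.

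Suppose that $\Gamma$ has rank at most $k$ and fewer than $2^{n^{\varepsilon/5}}$ rules, and that it represents $\Pi$ with $q\le n^{\beta-\varepsilon}$ new atoms. Its stable models are then defined by an $(M,S)$-formula with $M=(2n)^k$ and $\log S=O(n^{\varepsilon/5})$.

Each of the $2^q$ assignments to the new atoms turns this formula into a sound formula for $\Pi$. Every stable assignment satisfies one of them, so one has $\mu^r$-probability at least $2^{-q}$.

Apply Lemma 7 to it. We obtain an $(M,S)$-formula in a single copy, which is sound for $\Pi_{\ell,t}$ in the first case and entails $\Psi$ in the second. Its $\mu$-probability is at least
$$1-O\big(n^{\beta-\varepsilon}\,n^{2\varepsilon/5}/n^{\gamma}\big)=1-O(n^{-7\varepsilon/20}).$$

In the nondisjunctive case, $t/M^{1/\ell}=\Theta(n^{\varepsilon/4})$, and Lemma 3 gives $\log(MS)=\Omega(n^{\varepsilon/4})$. In the disjunctive case, $b=\Theta(n^{\ell-1}t)$, so $M\le b$ and $bD/M=\Omega(t)$. Lemma 6 gives $\log(MS)=\Omega(t)=\Omega(n^{\varepsilon/4})$.

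For large $n$, both conclusions contradict $\log(MS)=O(n^{\varepsilon/5})$. ∎
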